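# Quadratic limits on the number and frequency of resonances in networks of low-pass populations with a common delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral peaks of neuronal circuits have been assigned to eigenmodes of the effective connectivity, with at most one peak per mode. We determine how far this rule extends in linear networks of $N$ first-order low-pass populations with one fixed delay $d$ and time constants bounded below by a fixed multiple of $d$. By a resonance we mean an undamped oscillatory pole of a circuit that has no unstable pole. With equal time constants the rule holds, and every resonance has angular frequency below $\pi/d$. For any pairwise distinct time constants and large $N$, we construct a connectivity with order $N^2$ resonances at prescribed frequencies, and another that resonates at a frequency of order $N^2/d$. Both orders are optimal, whatever the strength of the connections. If the inverse time constants are polynomially separated from each other and from zero, weights polynomial in $N$ suffice for the first construction. The second necessarily uses exponentially large weights. Both can be made to obey Dale's law by doubling the number of populations.

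## Author Summary

A neuronal population that only smooths its input has no preferred frequency, but a circuit of such populations can have several. One might expect each population to add at most one rhythm, and the transmission delay to limit how fast a rhythm can be. In a linear model with a single fixed delay, both expectations are correct for identical populations. We show that both fail for suitably tuned connections once the populations integrate their input at different speeds, however small the differences. The largest possible number of rhythms and the highest possible frequency then grow as the square of the number of populations.

## Introduction

Bos, Schücker and Helias [1] ask how connectivity shapes the response of a circuit to periodic stimulation when the populations themselves do not resonate. Building on [2], they decompose the response into eigenmodes. A peak appears where an eigenvalue trajectory approaches one, and in their analysis of a cortical microcircuit each mode receives at most one peak. Their two-population examples use equal transfer functions, whereas the populations of the microcircuit differ. This raises two questions: how many resonances can connectivity produce, and how fast can they be?

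The frequency set by delays and time constants is well understood for one or two populations [3, 4]. Networks of identical populations reduce to scalar delay equations, whose rightmost roots are known [5]. Band-pass feedback with a delay can make two frequencies critical at once [6].

For general systems of dimension $N$ with one delay, a Kronecker product argument allows at most $N^2$ pairs of imaginary roots [7, 8]. That argument ignores stability, so it does not say how many such roots a circuit can have before it becomes unstable. The constructions known to us give a linear number of roots. Buono and LeBlanc [9] realize $n$ imaginary pairs using $n$ delays. Mazanti, Boussaada and Niculescu [10] obtain a rightmost real root of multiplicity $2n$ in a scalar equation of order $n$. The usual bound on the frequency grows in proportion to the norm of the coupling matrix.

We show that order $N^2$ resonances can coexist while all other poles are stable. We also prove a frequency bound of order $N^2/d$ that is independent of the weights, and we attain this order. To our knowledge these results are new for delay equations in general. They concern first-order filters with one fixed delay and time constants bounded below. The constructions require distinct time constants and large $N$.

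We begin with identical populations, continue with a two-population example, and then turn to large circuits. The proofs are given in Methods.

## Results

### Circuits, modes and resonances

We use the rate model of [1] with the width of the delay distribution set to zero. For a real $N\times N$ connectivity $\mathbf W$, the effective connectivity and the characteristic function are

$$
\mathbf M(s)=\operatorname{diag}\Big(\frac{e^{-sd}}{1+s\tau_i}\Big)\mathbf W,\qquad \chi(s)=\det(\mathbb I-\mathbf M(s)).
$$

The modes are the eigenvalue trajectories of $\mathbf M(i\omega)$. The response to a rate-modulating stimulus is given by $\mathbf P=(\mathbb I-\mathbf M(i\omega))^{-1}$. The resting spectrum is $\mathbf P\mathbf D\mathbf P^*$, with a positive diagonal noise matrix $\mathbf D$.

A circuit is *stable* if $\chi$ has no zero with $\operatorname{Re}s\ge0$. It is *admissible* if $\chi$ has no zero with $\operatorname{Re}s>0$. A *resonance* of an admissible circuit is a frequency $\omega>0$ with $\chi(i\omega)=0$.

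All our examples are limits of stable circuits with the same delay and time constants, and are therefore admissible. In this limit the norms of the response and of the resting spectrum diverge at the resonances and remain bounded at every other frequency.

Throughout we fix $a\ge1$ and assume $d/\tau_i\le a$ for all $i$. The positive constants $c$, $C$ and $N_0$ depend only on $a$ and may change between occurrences.

### Populations with equal time constants

A self-inhibiting population becomes critical at the interneuron-gamma (ING) frequency $\omega_{\rm ING}<\pi/d$, defined by $\omega_{\rm ING}d+\arctan(\omega_{\rm ING}\tau)=\pi$. The following baseline is essentially contained in [5].

**Proposition.** *If all time constants equal $\tau$, each mode of an admissible circuit produces at most one resonance. There are at most $\lceil N/2\rceil$ resonances, and none exceeds $\omega_{\rm ING}$.*

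### Two resonances from one mode

Consider the symmetric excitatory–inhibitory motif of [1] at exact balance. Measure time in units of $4d/\pi$ and take

$$
\mathbf W=\begin{pmatrix}3&-3\\3&-3\end{pmatrix},\qquad \tau_{\rm E}=\frac{3-\sqrt2}{7},\qquad \tau_{\rm I}=\frac{3+\sqrt2}{7}.
$$

The only nonzero mode is

$$
\lambda(s)=\frac{6\sqrt2\,s\,e^{-\pi s/4}}{s^2+6s+7},
$$

and $\lambda(i)=\lambda(7i)=1$. The phase of $\lambda(i\omega)$ decreases strictly from $\pi/2$, and equals $0$ and $-2\pi$ at these two frequencies. The modulus decreases for $\omega>\sqrt7$. Hence the trajectory never meets $(1,\infty)$, and $\theta\mathbf W$ is stable for $0\le\theta<1$ by the criterion in Methods.

For $d=3.6$ ms, a delay used in [1], the time constants are about $1.0$ ms and $2.9$ ms. The resonances lie at about $35$ Hz and $243$ Hz. With equal time constants, no circuit with this delay resonates above $139$ Hz. The mechanism is the band-pass feedback of [6], produced here by subtracting two low-pass filters.

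### The number of resonances in a large circuit

**Theorem 1.**

*(a) Let $N\ge N_0$ and let the time constants be pairwise distinct. Let $\Omega$ be a nonempty subset of $[C/(Nd),\,cN/d]$ whose points are at least $C/(Nd)$ apart. Then some connectivity $\mathbf W$ gives a limit of stable circuits whose set of resonances is exactly $\Omega$. If the numbers $0,d/\tau_1,\dots,d/\tau_N$ are at least $\kappa$ apart, where $0<\kappa\le1$, one can take $\|\mathbf W\|\le(N/\kappa)^C$.*

*(b) Every admissible circuit has at most $N^2$ resonances, and at most $7N$ in any interval of length $1/d$.*

The first bound in (b) is the classical one [7, 8]. Part (a) attains its order, so some mode carries at least $cN$ resonances. The second bound in (b) shows that the spacing in (a) is also optimal up to a constant.

### The highest frequency of a resonance

**Theorem 2.**

*(a) Let $N\ge N_0$ and let the time constants be pairwise distinct. Then some connectivity gives a limit of stable circuits that has a resonance, and all of whose resonances exceed $cN^2/d$.*

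*(b) For an admissible circuit with $N\ge3$, set $G=\max(1,\|\mathbf W\|)$ and*

$$
\nu=\min\{N^2,\;N\log^2N+N\log G\}.
$$

*For $\omega d\ge C\nu$, every eigenvalue of $\mathbf M(i\omega)$ has modulus at most $C\nu/(\omega d)$. In particular, no resonance exceeds $C\nu/d\le CN^2/d$.*

Part (b) includes stable circuits, so it also limits where a damped mode can approach one. It further shows that the circuits in (a) must have $\|\mathbf W\|\ge e^{cN}$ for large $N$.

### Circuits that obey Dale's law

Replace each population by an excitatory and an inhibitory population, both with the original time constant. Split $\mathbf W=\mathbf W_+-\mathbf W_-$ into its positive and negative parts and use the connectivity

$$
\begin{pmatrix}\mathbf W_+&-\mathbf W_-\\ \mathbf W_+&-\mathbf W_-\end{pmatrix}.
$$

The identity $\det(\mathbb I-\mathbf{XY})=\det(\mathbb I-\mathbf{YX})$ shows that $\chi$ is unchanged. Theorems 1(a) and 2(a) therefore hold for $N$ excitatory–inhibitory pairs, with distinct time constants for distinct pairs.

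## Discussion

### Equal versus distinct transfer functions

With equal filters, the poles depend on the connectivity only through its $N$ eigenvalues. With distinct filters, the connectivity controls $N(N+1)/2$ independent coefficients of $\chi$. Theorem 1 shows that a fixed fraction of this freedom can be spent on resonances without creating an unstable pole. The rule of one resonance per mode thus fails by a factor of order $N$. Within a band of width $1/d$, the total count that it predicts remains valid up to a constant.

### The price of fast resonances

Theorem 2(a) uses delayed loops that cancel each other's exponential tails. What remains is a feedback kernel close to a polynomial of degree proportional to $N$, on an interval of length $d$. Near its endpoints such a polynomial can vary on the time scale $d/N^2$.

This speed requires exponentially large weights. Polynomial weights reach order $N/d$ by Theorem 1(a), when $1/\kappa$ is polynomial in $N$. By Theorem 2(b) they cannot exceed order $N\log^2N/d$.

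### Scope

The constructions are finely tuned, and we have not optimized $N_0$. They do not contradict the assignment of peaks in the eight-population model of [1]. We count undamped poles rather than all local maxima of a spectrum. Distributed delays, which [1] uses in its examples, and the full integrate-and-fire transfer function are not covered.

## Methods

We set $d=1$ and write

$$
a_i=1/\tau_i,\quad \mathbf A=\operatorname{diag}(a_i),\quad \mathbf B=\mathbf{AW},\quad \mathbf R(s)=(s+\mathbf A)^{-1}\mathbf B,\quad q(s)=\prod_i(s+a_i).
$$

Then $\mathbf M=e^{-s}\mathbf R$. Let $V_k$ be the space of functions $p/q$, where $p$ is a real polynomial of degree at most $N-k$. Since $\det(s+\mathbf A-z\mathbf B)$ has total degree $N$,

$$
\det(\mathbb I-z\mathbf R(s))=1-\sum_{k=1}^Nz^kf_k(s),\qquad f_k\in V_k. \tag{1}
$$

We call any sum $\phi=\sum_k e^{-ks}f_k$ with $f_k\in V_k$ a *loop function*. Thus $\chi=1-\phi$ for a loop function $\phi$. The Laplace transform is denoted by $\mathcal L$.

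### Equal time constants

Here $\chi=\prod_j(1-w_je^{-F(s)})$, where the $w_j$ are the eigenvalues of $\mathbf W$ and $F(s)=s+\log(1+s\tau)$. The imaginary part $\vartheta(\omega)$ of $F(i\omega)$ is odd and increases onto $\mathbb R$. The real part increases strictly with $|\omega|$.

Let $U$ be the open region to the right of the curve $F(i\mathbb R)$. The map $F$ is open, and it is proper on the closed right half-plane. The image of the open half-plane therefore meets $U$ in a set that is open and closed in $U$. This set contains the positive reals, so it equals $U$.

Suppose $w_je^{-F(i\omega)}=1$ with $\vartheta(\omega)>\pi$. Then $F(i\omega)-2\pi i\in U$, which gives an unstable zero. Hence every resonance satisfies $\vartheta(\omega)=\arg w_j\in(0,\pi]$ for some $j$. Each resonance below $\omega_{\rm ING}$ uses a conjugate pair of eigenvalues, and the Proposition follows. ∎

### Growth of exponential sums

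We collect three estimates of a classical kind. Put

$$
\delta(t)=|t|+|t-1|-1,\qquad \mathcal E=\{t\in\mathbb C:\delta(t)\le1\}.
$$

The function $\delta$ is convex and vanishes on $[0,1]$, and $\operatorname{arcosh}(1+\delta)$ is harmonic elsewhere. Suppose $g$ is entire, $|g|\le S$ on $[0,1]$, and $|g|\le Se^n$ on $\{\delta\le\delta_0\}$. The maximum principle gives

$$
|g(t)|\le S\exp\Big(n\,\frac{\operatorname{arcosh}(1+\delta(t))}{\operatorname{arcosh}(1+\delta_0)}\Big)\qquad\text{for }\delta(t)\le\delta_0. \tag{2}
$$

For $\delta_0=1$ the right side is at most $Se^{2n\sqrt{\delta(t)}}$.

Next let $\mathcal Lg$ be a strictly proper rational function with denominator $\prod_{i\le J}(s+\alpha_i)$, where $0\le\alpha_i\le a$ and repetitions are allowed. Iterating $\mathcal L[(\partial+\alpha)g]=(s+\alpha)\mathcal Lg-g(0)$ gives the Newton expansion

$$
\mathcal Lg=\sum_{l<J}\frac{c_l}{\prod_{i\le l+1}(s+\alpha_i)},\qquad c_l=\Big[\prod_{i\le l}(\partial+\alpha_i)g\Big](0). \tag{3}
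$$

With $\|g\|_r=\max_{|t|\le r}|g(t)|$, Cauchy's estimates give

$$
|c_l|\le l!\,r^{-l}e^{ar}\|g\|_r. \tag{4}
$$

Finally, call a solution of $q(\partial)g=0$ an *exponential sum*. The $l$th term of (3) has inverse transform bounded by $|c_l||t|^le^{a|t|}/l!$. For an exponential sum this yields $\|g\|_3\le e^{CN}\|g\|_1$.

The unit disk lies in $\{\delta\le2\}$, and $\{\delta\le4\}$ lies in the disk of radius $3$. By (2), $\|g\|_1\le(\max_{[0,1]}|g|)^{1-\theta}\|g\|_3^\theta$ with an absolute constant $\theta<1$. Every exponential sum therefore satisfies

$$
\|g\|_3\le e^{CN}\max_{[0,1]}|g|. \tag{5}
$$

### From a loop function to a connectivity

The existence statement below is a determinantal representation of the kind given by Dickson [11]. We prove it in a form that controls the weights. In this and the next three subsections the $a_i$ are distinct, and $\kappa$ is as in Theorem 1.

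**Lemma 1.** *For any $f_k\in V_k$, $1\le k\le N$, there is a real $\mathbf B$ satisfying (1), and it can be chosen to depend continuously on the $f_k$. Suppose also that $N\ge14$, that $f_k=0$ for $k<N/7$, and that all residues have modulus at most $(N/\kappa)^{CN}$. Then a diagonal similarity makes $\|\mathbf W\|\le(N/\kappa)^{C'}$.*

*Proof.* Put $g_{i,k}=\prod_{l=i}^{i+k-1}(s+a_l)^{-1}$. Partial fractions expand every element of $V_1$ in the $g_{i,1}$. If $f=\sum_i c_ig_{i,k}$ lies in $V_{k+1}$, then $\sum_i c_i=0$, and summation by parts gives

$$
f=\sum_{i\le N-k}(c_1+\dots+c_i)(a_{i+k}-a_i)\,g_{i,k+1}.
$$

So each $f\in V_k$ has an expansion in the $g_{i,k}$. Its coefficients are linear in $f$ and at most $(Na)^{k-1}$ times the largest residue in modulus.

Set $B_{i+1,i}=1$ and $B_{i,i+k-1}=b_{i,k}$, with all other entries zero. The simple cycles of this circuit correspond to the intervals $\{i,\dots,i+k-1\}$. Hence $\det(\mathbb I-z\mathbf R)$ is the sum, over families of disjoint intervals, of $\prod(-z^kb_{i,k}g_{i,k})$.

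The coefficient of $z^k$ is $-\sum_ib_{i,k}g_{i,k}+E_k$, where $E_k\in V_k$ collects the families with at least two intervals. It involves only shorter intervals. We can thus solve $\sum_ib_{i,k}g_{i,k}=f_k+E_k$ successively for $k=1,\dots,N$.

Under the additional assumptions, $b_{i,k}=0$ for $k<N/7$. A contributing family then has at most seven intervals. There are at most $4^N$ families, and each product of the $g_{i,k}$ over a family has residues at most $\kappa^{-N}$.

Let $K_r$ be the maximum of $1$ and all $|b_{i,k}|$ with $k<rN/7$. Then $K_1=1$ and $K_{r+1}\le(N/\kappa)^{CN}K_r^7$. Consequently $K_8\le(N/\kappa)^{CN}$, with a larger $C$.

Conjugation by $\operatorname{diag}(\Lambda^i)$ preserves (1) and changes the entries to $\Lambda$ and $b_{i,k}\Lambda^{1-k}$. Since $k-1\ge N/14$ for nonzero $b_{i,k}$, a choice $\Lambda=(N/\kappa)^C$ bounds all entries by $\Lambda$. Finally, $\mathbf W=\mathbf A^{-1}\mathbf B$ and $a_i\ge\kappa$. ∎

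We combine this lemma with the Nyquist criterion. Suppose a loop function satisfies

$$
\phi(i\omega)\notin(1,\infty)\qquad\text{for all real }\omega. \tag{6}
$$

For $0\le\theta<1$, the function $1-\theta\phi$ has no zero on the imaginary axis. It tends to one at infinity in the right half-plane, uniformly in $\theta$. Its number of zeros there is thus constant in $\theta$, and hence zero. So $1-\phi$ is the characteristic function of a limit of stable circuits, which is admissible by Hurwitz's theorem.

### Loop functions with a prescribed kernel

**Lemma 2.** *Let $T$ be an integer with $2\le T\le N/2$, and let $\psi\in C^{T-2}(\mathbb R)$ be real and supported in $[1,T]$. Suppose that on each interval $[j,j+1]$ it is $C^N$, with derivatives of orders $0,\dots,N$ bounded by $K$. Then there is a function $\tilde\psi$, depending linearly on $\psi$, such that $\mathcal L\tilde\psi=\sum_je^{-js}f_j$ is a loop function and*

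$$
\|\tilde\psi-\psi\|_\infty\le(C/N)^NK.
$$

*The function $\tilde\psi$ vanishes on each $[j,j+1]$ on which $\psi$ does. The residues of the $f_j$ have modulus at most $(N/\kappa)^{CN}\|\tilde\psi\|_\infty$.*

*Proof.* We first adapt Gontcharoff's remainder estimate. Let a real $v\in C^N[0,1]$ have $N$ zeros, counted with multiplicity. Put $v_0=v$ and $v_j=(\partial+a_j)v_{j-1}$.

Apply Rolle's theorem to $e^{a_jt}v_{j-1}$, each time keeping the smallest of the zeros obtained. This gives $t_0\le\dots\le t_{N-1}\le t_N:=1$ with $v_j(t_j)=0$ for $j<N$. Hence

$$
v_j(t)=\int_{t_j}^te^{-a_{j+1}(t-u)}v_{j+1}(u)\,du.
$$

Since $|u-t_{j+1}|+1-t_{j+1}\le|u-t_j|+1-t_j$, downward induction yields

$$
|v_j(t)|\le e^{a(N-j)}\,\frac{(|t-t_j|+1-t_j)^{N-j}}{(N-j)!}\,\|v_N\|_\infty.
$$

In particular,

$$
\|v\|_\infty\le\frac{(2e^a)^N}{N!}\,\|q(\partial)v\|_\infty. \tag{7}
$$

By (7), an exponential sum with $N$ zeros vanishes. Hermite interpolation by exponential sums is therefore uniquely solvable. On each $[j,j+1]$, let $\tilde\psi$ interpolate $\psi$ with multiplicity $\lceil N/2\rceil$ at the left end and $\lfloor N/2\rfloor$ at the right end. The error bound follows from (7) and $|q(\partial)\psi|\le(1+a)^NK$.

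The function $\tilde\psi$ is $C^{T-2}$. Write it as $\sum_{j=1}^T\eta_j(t-j)\mathbf 1_{t\ge j}$, where $\eta_j$ is the difference of the two pieces that meet at $j$. This exponential sum vanishes at $0$ to order at least $T-1\ge j-1$. Thus $f_j=\mathcal L\eta_j=O(s^{-j})$, which means $f_j\in V_j$.

In (3), order the exponents so that $a_i$ comes last. Then $c_{N-1}$ equals the residue at $-a_i$ times $\prod_{l\ne i}(a_l-a_i)$. Applying (4) and (5) to the pieces of $\tilde\psi$ gives the residue bound. ∎

We extend the map $\psi\mapsto\tilde\psi$ to complex kernels by linearity.

### Placing the resonances

We prove Theorem 1(a). Let $m=\lfloor N/6\rfloor$, so that $m\ge N/7$ for large $N$.

We use an Ehrenpreis cutoff $\beta$: the convolution of two uniform densities on $[-\frac14,\frac14]$ and $N$ uniform densities on $[-\frac1{2N},\frac1{2N}]$. It is even, $C^N$ and supported in $[-1,1]$, with $|\beta^{(l)}|\le2(2N)^l$ for $l\le N$. Put $\Psi(\xi)=e^{-2i\xi}\hat\beta(\xi)$. Then $\Psi(0)=1$ and

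$$
|\Psi(\xi)|+|\Psi'(\xi)|\le\min\Big\{4,\frac{C}{\xi^2}\Big\},\qquad \operatorname{dist}\big(\Psi(\xi),[1,\infty)\big)\ge\frac{\min(|\xi|,1)}{50}. \tag{8}
$$

The decay comes from the factor $(\sin(\xi/4)/(\xi/4))^2$ of $\hat\beta$. The same factor gives $|\Psi|<0.98$ for $|\xi|\ge1$. For $|\xi|\le1$ we have $|\operatorname{Im}\Psi|\ge\cos(1)\,|\sin2\xi|\ge|\xi|/3$.

List the points of $\Omega\cup-\Omega$ as $\omega_j$, with $\omega_{-j}=-\omega_j$, and define

$$
\psi_j(t)=m^{-1}\beta(t/m-2)\,e^{i\omega_jt}.
$$

With $\xi=m\omega$ and $\xi_j=m\omega_j$, we have $\mathcal L\psi_j(i\omega)=\Psi(\xi-\xi_j)$. The kernel $\psi_j$ is supported in $[m,3m]$, and its derivatives up to order $N$ are at most $2(14+cN)^N$.

Choose $c$ small and $N$ large. Lemma 2 with $T=3m$ then gives $\|\tilde\psi_j-\psi_j\|_\infty\le2^{-N}$. Put $\Psi_j(\xi)=\mathcal L\tilde\psi_j(i\xi/m)$. The errors in $\Psi_j$ and $\Psi_j'$, relative to $\Psi(\xi-\xi_j)$ and its derivative, sum to at most $2N2^{-N}$.

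Choose the constant in the spacing of $\Omega$ so that the nodes $\xi_j$ are at least $L$ apart, for a large constant $L$. There are at most $N^2$ nodes. Let $I_j$ be the interval of points whose nearest node is $\xi_j$, and write $|F|_1=|F|+|F'|$. By (8), on $I_j$,

$$
|\Psi_j-\Psi(\cdot-\xi_j)|_1+\sum_{l\ne j}|\Psi_l|_1\le\varepsilon:=\frac{C}{L^2}+2N^32^{-N}. \tag{9}
$$

Take $L$ and $N_0$ so large that $\varepsilon<1/500$. The matrix $(\Psi_l(\xi_j))_{j,l}$ then differs from the identity by at most $\varepsilon$ in the row-sum norm. There are unique coefficients $w_l$ with $\sum_lw_l\Psi_l(\xi_j)=1$ for all $j$, and they satisfy $|w_l-1|\le2\varepsilon$.

Uniqueness gives $w_{-l}=\overline{w_l}$. Thus $\phi=\mathcal L\sum_lw_l\tilde\psi_l$ is a real loop function with $\phi(i\omega_j)=1$.

On $I_j$, the difference $E(\xi)=\phi(i\xi/m)-\Psi(\xi-\xi_j)$ vanishes at $\xi_j$. By (8) and (9) it satisfies $|E|_1\le10\varepsilon$. Hence

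$$
|E(\xi)|\le10\varepsilon\min(|\xi-\xi_j|,1).
$$

Comparison with (8) shows that $\phi(i\omega)$ meets $[1,\infty)$ only at the $\omega_j$. So (6) holds, and the set of resonances is exactly $\Omega$.

The kernel of $\phi$ is bounded by $CN^2$ and vanishes before time $m\ge N/7$. Lemmas 2 and 1 now give the bound on $\mathbf W$. ∎

### Construction of a fast resonance

We prove Theorem 2(a). Let $n=\lfloor N/40\rfloor\ge2$. With $t=\sin^2\vartheta$, the Fejér kernel $p(t)=(\sin n\vartheta/(n\sin\vartheta))^2$ is a polynomial in $t$ of degree $n-1$. On $[0,1]$ it satisfies $0\le p\le\min(1,1/(n^2t))$, and $p\ge4/\pi^2$ for $t\le n^{-2}$. Put

$$
u(t)=(n^2t)^5(1-t)^5p(t)^7.
$$

This polynomial has degree at most $N/4$. On $[0,1]$ we have $0\le u\le\min(1,(n^2t)^{-2})$, so $\int_0^1u\le2/n^2$. On $[\frac12n^{-2},n^{-2}]$, it is bounded below by a positive absolute constant.

Let $\psi(t)=u'(t-4)$ on $[4,5]$ and $\psi=0$ elsewhere. This kernel is $C^3$. By Markov's inequality, all its derivatives on $[4,5]$ are at most $N^{N/2}$. Its transform is

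$$
\mathcal L\psi(s)=e^{-4s}Q(s),\qquad Q(s)=s\int_0^1u(t)e^{-st}\,dt.
$$

We have $|Q(i\omega)|\le2|\omega|/n^2$ and $Q(n^2)\ge c_1$, for an absolute constant $c_1>0$. Since $Q$ is bounded in the right half-plane, $\sup_\omega|Q(i\omega)|\ge c_1$.

Lemma 2 with $T=5$ gives a loop function $\phi_1$ whose kernel is supported in $[4,5]$. On the imaginary axis it differs from $\mathcal L\psi$ by at most $(C/\sqrt N)^N$, which is below $c_1/8$ for large $N$. Let $S\ge c_1/2$ be the maximum of $|\phi_1(i\omega)|$, attained at $\omega_0$.

Write $\phi_1(i\omega)=e^{-9i\omega/2}F(\omega)$. The function $F$ has exponential type at most $1/2$, so Bernstein's inequality gives $|F'|\le S/2$. On $[\omega_0-1,\omega_0+1]$, therefore, $|F|\ge S/2$ and the phase of $F$ stays within $\pi/6$ of its value at $\omega_0$.

Across this interval the phase of $\phi_1$ changes by at least $9-\pi/3>2\pi$. Hence $\phi_1$ takes a positive real value of at least $c_1/4$.

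Let $\lambda_*$ be the largest positive real value of $\phi_1(i\omega)$. It exists because $\phi_1$ vanishes at infinity. Then $\phi=\phi_1/\lambda_*$ satisfies (6) and takes the value one. Wherever it does,

$$
c_1/4\le\lambda_*\le2|\omega|/n^2+c_1/8,
$$

so $|\omega|\ge c_1n^2/16$. Such frequencies occur in pairs $\pm\omega$, which completes the proof. ∎

### Constraints imposed by stability

From here on the $a_i$ may coincide.

**Lemma 3.** *For an admissible circuit, $|\log\chi(s)|\le13Ne^{-\operatorname{Re}s}$ whenever $\operatorname{Re}s\ge2$. Every interval of length one contains at most $7N$ resonances.*

*Proof.* Put $\Delta=q\chi=\det(s+\mathbf A-e^{-s}\mathbf B)$. In the closed right half-plane, $\Delta\sim s^N$ and $\Delta'/\Delta\to0$ at infinity. So $\Delta$ has finitely many imaginary zeros $i\omega_j$, which we list with multiplicity. Let $\Delta_0=\Delta/\prod_j(s-i\omega_j)$.

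As in the Hermite–Biehler theory, consider

$$
\Theta(s)=e^{-Ns}\Delta_0(-s)/\Delta_0(s).
$$

This function is analytic and bounded in the closed right half-plane, and has modulus one on the axis. Thus $|\Theta|\le1$. Differentiating $\log|\Theta|$ in the direction normal to the axis gives $\operatorname{Re}(\Delta_0'/\Delta_0)\ge-N/2$ there. The minimum principle extends this to the half-plane.

For $\operatorname{Re}s\ge1$ we have $|q'/q|\le N$. Hence $v=\chi'/\chi$ satisfies

$$
\operatorname{Re}v(s)\ge-\frac{3N}2+\sum_j\operatorname{Re}\frac1{s-i\omega_j}\ge-\frac{3N}2. \tag{10}
$$

It follows that $|v/(v+3N)|\le1$ on $\operatorname{Re}s\ge1$. By (1), $e^sv(s)$ is bounded there. The maximum principle for $e^{s-1}v/(v+3N)$ now gives $|v/(v+3N)|\le e^{1-\operatorname{Re}s}$.

Therefore $|v|\le13Ne^{-\operatorname{Re}s}$ for $\operatorname{Re}s\ge2$, and integration from $+\infty$ proves the first claim. Inserting this bound into (10) at $s=2+i\omega$ gives

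$$
\sum_j\frac2{4+(\omega-\omega_j)^2}\le3.26\,N.
$$

Each $\omega_j$ within $1/2$ of $\omega$ contributes at least $8/17$, which proves the second claim. ∎

To finish Theorem 1(b), we recall the Kronecker product argument [7, 8]. If $\chi(i\omega)=0$, then $(\mathbf A+i\omega)\mathbf u=e^{-i\omega}\mathbf B\mathbf u$ for some $\mathbf u\ne0$. Tensoring this equation with its conjugate gives

$$
\det\big[(\mathbf A+i\omega)\otimes(\mathbf A-i\omega)-\mathbf B\otimes\mathbf B\big]=0.
$$

The left side is a monic polynomial in $\omega$ of degree $2N^2$, and each resonance supplies two of its roots. ∎

### Bounding the eigenvalue trajectories

Lemma 3 controls the determinant (1) only on the curve $z=e^{-s}$. To control eigenvalues, we must separate the powers of $z$. We do so in the time domain, where the $k$th power first contributes at time $k$.

**Lemma 4.** *Let $f\in L^2(\mathbb R)$ be real with $|\hat f|\le K$. Suppose $f(j+t)=g(t)$ for $0<t<1$, with $g$ entire. Put $S=\max(K,\max_{[0,1]}|g|)$. If $|g|\le e^nS$ on $\mathcal E$ for some $n\ge1$, then*

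$$
|g(t)|\le Cn^2K\,e^{2n\sqrt{\delta(t)}}\qquad\text{on }\mathcal E.
$$

*Proof.* By (2), $|g|\le Se^{2n\sqrt\delta}$ on $\mathcal E$, so it remains to bound $S$. Cauchy's estimate on disks of radius $1/(2n^2)$ gives $|g'|\le2e^2n^2S$ on $[0,1]$.

If $S>K$, then $|g|\ge S/2$, with constant sign, on a subinterval of length $\ell=1/(4e^2n^2)$. Integrate $f$ against the triangle function of height one on the corresponding interval. The Fourier transform of this triangle has $L^1$ norm $2\pi$. Parseval's identity gives $S\ell/4\le K$. ∎

We now prove Theorem 2(b). Note that $N\log^2N\le\nu\le N^2$, and that either $\nu=N^2$ or $\nu\ge N\log(NG)$. Write

$$
\det(\mathbb I-z\mathbf R(s))^{-1}=1+\sum_{k\ge1}z^kh_k(s).
$$

By (1), $h_k$ is strictly proper with denominator $q^k$. On the circle $|s|=a+1$ we have $\|\mathbf R\|\le aG$. Up to sign, $f_k$ and $h_k$ are the elementary and complete symmetric functions of the eigenvalues of $\mathbf R$. Hence

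$$
|f_k(s)|,\ |h_k(s)|\le(NaG)^k\qquad\text{for }|s|=a+1. \tag{11}
$$

Let $x=\mathcal L^{-1}(1-\chi)$ and $y=\mathcal L^{-1}(1/\chi-1)=\sum_{m\ge1}x^{*m}$. Both vanish before time one. For such a function, a subscript $j$ denotes the entire continuation of its piece on $(j,j+1)$, so that $x_j(t)=x(j+t)$ for $0<t<1$.

*Step 1: the pieces of $x$.* Put $\sigma=2+\log N$. Lemma 3 gives $|1-\chi(\sigma+i\omega)|\le5$. We apply Lemma 4 to $e^{-\sigma t}x(t)$, with $K=5$ and $j\ge1$.

Since $x_j$ is an exponential sum, (5) allows $n=CN$. Inverting the $f_k$ by contour integrals on the circle in (11) gives $|x_j|\le(NG)^{Cj}$ on $\mathcal E$, which allows $n=Cj\log(NG)$. The smaller of these two choices satisfies $n^2\le C\nu j$. Thus

$$
|x_j(t)|\le N^{C_1j}\exp\big(C_1\sqrt{\nu j\,\delta(t)}\big)\qquad\text{on }\mathcal E. \tag{12}
$$

*Step 2: the pieces of $y$.* The pieces of a convolution are

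$$
(f*g)_k(t)=\sum_{i+j=k}\int_0^tf_i(u)g_j(t-u)\,du+\sum_{i+j=k-1}\int_t^1f_i(u)g_j(1+t-u)\,du.
$$

This identity continues to $t\in\mathcal E$, with straight paths of length at most $3/2$. By convexity, the values $\delta_1,\delta_2$ of $\delta$ at the two arguments of either integrand satisfy $\delta_1+\delta_2\le\delta(t)$. The Cauchy–Schwarz inequality gives $\sqrt{i\delta_1}+\sqrt{j\delta_2}\le\sqrt{k\,\delta(t)}$. Induction from (12) yields

$$
|(x^{*m})_k(t)|\le(3k)^{m-1}N^{C_1k}\exp\big(C_1\sqrt{\nu k\,\delta(t)}\big).
$$

Only terms with $m\le k$ contribute to $y_k$. Since $N\log N\le\sqrt{\nu N}$, we obtain $|y_k|\le e^{C\sqrt{\nu N}}$ on $\mathcal E$ for $1\le k\le2N$.

The function $1/\chi-1$ is analytic and $O(1/|s|)$ on $\operatorname{Re}s\ge2$. By the Paley–Wiener theorem, $e^{-2t}y(t)$ is in $L^2$, and by Lemma 3 its Fourier transform is bounded by $e^{2N}$. A second application of Lemma 4, with $n=C\sqrt{\nu N}$, gives

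$$
|y_k(t)|\le\exp\big(CN+C\sqrt{\nu N\delta(t)}\big)\qquad\text{for }t\in\mathcal E,\ k\le2N. \tag{13}
$$

*Step 3: the coefficients $h_k$.* Let $\eta_k=\mathcal L^{-1}h_k$. Since $y(t)=\sum_k\eta_k(t-k)\mathbf 1_{t\ge k}$, we have $\eta_k(t)=y_k(t)-y_{k-1}(1+t)$. For $k\le2N$ and $r\le1/2$, (13) gives

$$
\|\eta_k\|_r\le\exp\big(CN+C\sqrt{\nu Nr}\big).
$$

Expand $h_k$ as in (3), with $J=kN\le2N^2$. For $1\le l\le2\nu$, use (4) with $r=l/(4\nu)$, together with $\sqrt{Nl}\le N+l$. This gives

$$
|c_l|\le e^{CN}(C\nu)^l, \tag{14}
$$

which also holds for $l=0$.

If $\nu=N^2$, this covers every $l$. Otherwise the remaining indices satisfy $l>2N\log(NG)$. For them, (11) and

$$
c_l=\frac1{2\pi i}\oint_{|s|=a+1}h_k(s)\prod_{i\le l}(s+\alpha_i)\,ds
$$

give $|c_l|\le C^l$, so (14) holds again. Summing (3) as a geometric series, we find

$$
|h_k(s)|\le e^{C_3N}\qquad\text{for }|s|\ge C_2\nu,\ k\le2N.
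$$

*Step 4: the eigenvalues.* Fix $s$ with $|s|\ge C_2\nu$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\mathbf R(s)$, with $\rho=|\mu_1|$ the largest modulus. Compare the coefficients of $z^{2N}$ in

$$
\frac1{1-\mu_1z}=\Big(1+\sum_kz^kh_k(s)\Big)\prod_{j\ge2}(1-\mu_jz).
$$

This gives $\rho^{2N}\le(1+\rho)^{N-1}e^{C_3N}$, and hence $\rho\le2e^{C_3}$.

For every integer $p\ge1$, the function $s^p\operatorname{tr}\mathbf R(s)^p$ is analytic on $|s|\ge C_2\nu$, including at infinity. By the maximum principle its modulus is at most $N(C\nu)^p$. Since $\rho=\limsup_p|\operatorname{tr}\mathbf R^p|^{1/p}$, we conclude that $\rho\le C\nu/|s|$. The eigenvalues of $\mathbf M(i\omega)$ and $\mathbf R(i\omega)$ have the same moduli, which proves Theorem 2(b). ∎
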